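# SPARSE EVALUATION OF COMPOSITIONS IN TENSOR PRODUCT WAVELET BASES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the coefficients of a composition $\mathcal F\circ u$ in a tensor product basis of piecewise polynomial wavelets on $(0,1)^d$. The coefficients of $u$ are normalized in $W^1_q$ and those of $\mathcal F\circ u$ in $W^{-1}_q$, where $2\le q<\infty$. The function $\mathcal F$ is smooth, with subcritical growth and bounded higher derivatives. We prove that a best $N$-term rate $s$ below the number of vanishing moments is preserved if $s(d-q)<2$, and that it can be lost if $s(d-q)>2$. No tree structure is imposed. The composition can be evaluated at optimal cost, deterministically if $(s+1/d)(d-q)<2$, and for $q=2$ by a randomized scheme in the rest of the range. As an application, under the usual assumptions on the basis and on the linear part, monotone semilinear Dirichlet problems on the cube with smooth data are solved in every dimension at a rate, in terms of total work, arbitrarily close to the one-dimensional rate. All constants may depend on $d$.

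**Key words.** nonlinear mappings, tensor product wavelets, best $N$-term approximation, adaptive evaluation, semilinear elliptic problems

**AMS subject classifications.** 41A25, 41A63, 42C40, 47H30, 65N30

## 1. Introduction

An adaptive wavelet solver for a nonlinear PDE must repeatedly pass from a sparse expansion of a function $u$ to a sparse expansion of $\mathcal F(u)$. For isotropic wavelets this step was analyzed by Cohen, Dahmen, and DeVore [5]. They showed that subcritical nonlinearities preserve the rates of *tree approximation*, and they predicted the significant coefficients of $\mathcal F(u)$ from those of $u$. Together with the quadrature techniques of [7], this underlies the optimal solvers of [4]. Trees have since been regarded as an apparently unavoidable part of the nonlinear theory; see [15, section 1.2].

In $d$ variables, isotropic wavelets of order $m$ yield at best the rate $(m-1)/d$ in $H^1$. *Tensor product* wavelets, which have a separate scale in each direction, can reach the rate $m-1$ for every $d$. Their approximation classes are studied in [13], [2], [10], and they contain solutions with edge and corner singularities [8]. For linear problems, adaptive schemes realize these rates at optimal cost [16], [9].

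It is therefore natural to ask whether sparsity in a tensor product basis survives composition, and whether the composition can be computed at a corresponding cost. The arguments of [5] do not apply. An index now has up to $d$ parents, and a sum of $d$ functions of one variable with $n$ terms each is typically mapped to a function with $n^d$ terms. The closest results known to us are the following. Schwab and Stevenson [17] compute the interpolant of $\mathcal F(u)$ in linear time on a *given* index set with a multiple tree structure, whereas our task includes finding a set that guarantees a prescribed accuracy. Nguyen and Sickel [12] determine when Sobolev and Besov spaces of dominating mixed smoothness are algebras, and they show that Moser-type inequalities fail there.

We answer the question for piecewise polynomial wavelets with $m$ vanishing moments and for smooth subcritical $\mathcal F$ with bounded higher derivatives. In the energy setting $H^1\to H^{-1}$, rates $s<m$ of unconstrained $N$-term approximation are preserved below the threshold $2/(d-2)$. Above this threshold they can be lost, already for $\mathcal F=\sin$. Thus there is no threshold in the plane, but energy norm sparsity cannot carry dimension-independent rates through a general nonlinearity. If sparsity is measured with the normalization of $W^1_q$, the threshold becomes $2/(d-q)$, and it disappears for $q\ge d$. It also disappears for subcritical polynomials. We give an evaluation scheme that computes the values of the coefficients as well as their positions. The case $q=d$ then leads to an energy norm solver whose rate does not depend on $d$. The constants do depend on $d$, and we make no claim about their size.

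The proof replaces trees by a splitting of $u$. Wavelets of equal level and comparable coefficient form a group, which is called *thin* or *thick* according to the volume that it covers. Thick groups are uniformly small, so $\mathcal F$ can be expanded in their powers, and the product of several of them is again sparse. Thin groups may be large, but they behave as if they were concentrated on a set of dimension $d-q$, which isotropic cubes can resolve. The splitting is in the spirit of Calderón and Zygmund. The expansion in a small remainder is familiar from proofs of the Wiener–Lévy theorem.

Section 2 fixes the setting. In section 3 we derive the main theorem and the evaluation scheme from two structural properties, which are verified in section 4. Section 5 shows that the threshold is sharp, and section 6 treats semilinear boundary value problems.

## 2. Problem formulation

### 2.1. Tensor product wavelets

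Let $d\ge2$ and $\Omega=(0,1)^d$. Fix an integer $j_0\ge 0$, and let $\mathcal D_j$ be the partition of $[0,1]$ into cells of length $2^{-j-j_0}$. We start from continuous functions $\theta_\mu$ on $[0,1]$. Each has a level $j\ge0$ and a closed interval $S_\mu$ containing its support. We assume the following, for fixed integers $D,m\ge1$.

**(W1)** If $\theta_\mu$ has level $j$, then $|\theta_\mu|\le1$, and $\theta_\mu$ is a polynomial of degree at most $D$ on each cell of $\mathcal D_j$. The interval $S_\mu$ consists of boundedly many of these cells, and each cell lies in boundedly many intervals $S_\mu$ of level $j$.

**(W2)** If $S_\mu\subset(0,1)$, then $\theta_\mu$ is orthogonal to the polynomials of degree less than $m$.

Scaling functions and boundary wavelets are accommodated by letting $S_\mu$ reach the boundary. The usual continuous spline wavelets on the interval are of this kind.

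For $\lambda=(\lambda_1,\dots,\lambda_d)$ put $\theta_\lambda=\bigotimes_\nu\theta_{\lambda_\nu}$ and $S_\lambda=\prod_\nu S_{\lambda_\nu}$. The level of $\lambda$ is now a vector $\mathbf j=(j_1,\dots,j_d)$. We write
$$|\lambda|=|\mathbf j|=\max_\nu j_\nu,\qquad h_{\mathbf j}=2^{-(j_1+\dots+j_d)},\qquad \mathcal D_{\mathbf j}=\mathcal D_{j_1}\times\dots\times\mathcal D_{j_d}.$$
There are $O(h_{\mathbf j}^{-1})$ indices of level $\mathbf j$, and $h_{\mathbf j}^{-1}\le 2^{d|\mathbf j|}$.

Fix $2\le q<\infty$ and set
$$\psi_\lambda=2^{-|\mathbf j|}h_{\mathbf j}^{-1/q}\theta_\lambda,\qquad \psi^*_\lambda=2^{-|\mathbf j|}h_{\mathbf j}^{1/q-1}\theta_\lambda. \tag{2.1}$$
These are the scalings of $W^1_q$ and $W^1_{q'}$, where $1/q+1/q'=1$. For $q=2$ they coincide. In that case, for the standard constructions, the $\ell_2$ norms of the sequences below are equivalent to the norms of $H^1_0$ and $H^{-1}$.

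A sequence $\mathbf u$ represents $u=\sum u_\lambda\psi_\lambda$. Its restriction to level $\mathbf j$ is $\mathbf u_{\mathbf j}$, and $u_{\mathbf j}$ is the corresponding function. For $1\le r\le q\le\rho\le\infty$, bounded overlap and Hölder's inequality give
$$\|u_{\mathbf j}\|_{L_\rho}\lesssim 2^{-|\mathbf j|(1-d/q+d/\rho)}\|\mathbf u_{\mathbf j}\|_{\ell_q}, \tag{2.2}$$
$$\Big\|\Big(2^{-|\mathbf j|}h_{\mathbf j}^{1/q-1}\int_{S_\lambda}|g|\Big)_{\lambda\text{ of level }\mathbf j}\Big\|_{\ell_r}\lesssim 2^{-|\mathbf j|(1+d/q-d/r)}\|g\|_{L_r}. \tag{2.3}$$
The sequence in (2.3) majorizes the level $\mathbf j$ part $\mathbf g_{\mathbf j}$ of $\mathbf g:=(\langle g,\psi^*_\lambda\rangle)_\lambda$. We define $r_0\ge1$ by $1/r_0=1/q+1/d$. For $r=r_0$ the power of $2$ on the right side of (2.3) equals one.

### 2.2. The nonlinear mapping

Let $p\ge1$ and $\bar p=\lceil p\rceil-1$. We assume that $\mathcal F\in C^\infty(\mathbb R)$ and
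$$|\mathcal F^{(\bar p)}(x)-\mathcal F^{(\bar p)}(y)|\le C|x-y|^{p-\bar p},\qquad \mathcal F^{(n)}\in L_\infty(\mathbb R)\quad\text{for all }n>\bar p. \tag{2.4}$$
For integer $p$ this is the growth condition (4.1) of [5], imposed for all orders. Examples are $\sin x$, $\tanh x$, polynomials of degree $p$, and $x(1+x^2)^{(p-1)/2}$. The growth is assumed to be subcritical:
$$p<p^*:=\frac{d+q}{d-q}\quad\text{if }q<d, \tag{2.5}$$
with no restriction if $q\ge d$. The discrete mapping is
$$\mathbf F(\mathbf u)=(\langle\mathcal F(u),\psi^*_\lambda\rangle)_\lambda .$$

### 2.3. Sparsity classes

For $s>0$, let $\mathcal A^s_q$ be the class of sequences whose error of best $N$-term approximation in $\ell_q$ is $O(N^{-s})$. This is the weak $\ell_\tau$ space with $1/\tau=s+1/q$. We use the quasi norm
$$\|\mathbf u\|_{\mathcal A^s_q}=\sup_n n^{s+1/q}u_n^*,$$
where $(u_n^*)$ is the nonincreasing rearrangement of $(|u_\lambda|)$. It will be useful to measure inputs in a weaker sense and errors in a stronger sense, namely by
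$$|\mathbf u|_s:=\sup_{\mathbf j}\|\mathbf u_{\mathbf j}\|_{\mathcal A^s_q}\le\|\mathbf u\|_{\mathcal A^s_q},\qquad |||\mathbf w|||:=\sum_{\mathbf j}\|\mathbf w_{\mathbf j}\|_{\ell_q}\ge\|\mathbf w\|_{\ell_q}.$$

Our two questions are the following.

- For which $s$ does $\mathbf F$ map $\mathcal A^s_q$ into itself?
- Can $\mathbf F(\mathbf v)$ be computed to accuracy $\varepsilon$ with $O(\#\operatorname{supp}\mathbf v+\varepsilon^{-1/s})$ operations?

We count as one operation an arithmetic step, a comparison, the evaluation of an elementary function or of a derivative $\mathcal F^{(n)}$, $n\geq 0$, and the access to a stored entry or to a polynomial piece of a wavelet by its index.

The answers involve
$$s^*:=\begin{cases}\infty&\text{if }q\ge d\text{ or if }\mathcal F\text{ is a polynomial},\\[2pt] \dfrac2{d-q}&\text{otherwise},\end{cases}$$
and the two ranges
$$0<s<\min\{m,s^*\}, \tag{2.6}$$
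$$0<s<\min\{m,s^*-1/d\}. \tag{2.7}$$

Constants in $\lesssim$ may depend on $d,q,s,\mathcal F$, the wavelets, and a bound $A$ for $|\mathbf u|_s$. When a large parameter $N$ is present, $a\lessapprox b$ means $a\le C(\log N)^Cb$ with such a constant $C$.

## 3. Preservation of sparsity

Conditions (W1), (W2), (2.4), and (2.5) are assumed throughout sections 3 and 4.

### 3.1. Two structural properties

The first property is stability, with a gain on fine levels.

**PROPOSITION 3.1.** *There are $\gamma\in(0,1]$ and $r\in(r_0,q]$ with the following property. If $\|\mathbf u_{\mathbf j}\|_{\ell_q}$ and $\|\mathbf v_{\mathbf j}\|_{\ell_q}$ are bounded uniformly in $\mathbf j$, then*
$$|||\mathbf F(\mathbf u)-\mathbf F(\mathbf v)|||\lesssim\|\mathcal F(u)-\mathcal F(v)\|_{L_r}\lesssim\sum_{\mathbf j}2^{-\gamma|\mathbf j|}\|\mathbf u_{\mathbf j}-\mathbf v_{\mathbf j}\|_{\ell_q}, \tag{3.1}$$
*and $\|\mathbf F(\mathbf u)_{\mathbf j}\|_{\ell_q}\lesssim2^{-\gamma|\mathbf j|}$. The constants depend on the uniform bound.*

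Given $N$, we put $L=\lceil(m+2)\gamma^{-1}\log_2N\rceil$. Then $N\le2^L$ and
$$\sum_{|\mathbf j|>L}2^{-\gamma|\mathbf j|}\lesssim N^{-m}, \tag{3.2}$$
while the number of levels with $|\mathbf j|\le L$ is $\lessapprox1$.

The second property takes the place of the tree structure.

**PROPOSITION 3.2.** *Let $s$ satisfy (2.6). There is $\sigma_1\in(s,m)$ such that, whenever $|\mathbf u|_s\le A$ and $N\ge N_0(A)$,*
$$\mathcal F(u)=e+\sum_{g\in\mathcal G_1}g+\sum_{g\in\mathcal G_2}g,\qquad\#\mathcal G_1+\#\mathcal G_2\lessapprox1,$$
*with the following properties.*

(i) *The remainder satisfies $\|e\|_{L_{r_0}}\lessapprox N^{-\sigma_1}$.*

(ii) *Each $g\in\mathcal G_1$ is a piecewise polynomial of bounded degree on a single grid $\mathcal D_{\mathbf l}$. For some $M=M(g)\in[1,N]$ it is nonzero on $\lessapprox M$ cells, and*
$$[g]:=\min\big\{\|g\|_{L_{r_0}},\,2^{-\min_\nu l_\nu}\|g\|_{L_q}\big\}\lessapprox N^{-\sigma_1}(N/M)^m .$$

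(iii) *Each $g\in\mathcal G_2$ vanishes outside a list of $\lessapprox N$ boxes whose volumes add up to a number $V=V(g)$ with*
$$(V/N)^{1/d}\|g\|_{L_q}\lessapprox N^{-\sigma_1}.$$
*The set $\mathcal G_2$ is empty if (2.7) holds.*

(iv) *If $\mathbf u$ is finitely supported, then after $O(\#\operatorname{supp}\mathbf u)$ initial operations, the cells and polynomials in (ii) and the lists in (iii) can be computed with $\lessapprox N$ operations. The value of $g\in\mathcal G_2$ at a point, and the number of its boxes containing that point, then cost $\lessapprox1$ operations.*

Both propositions are proved in section 4.

### 3.2. Coefficients of piecewise polynomials

**LEMMA 3.3.** *Let $g$ be a piecewise polynomial of bounded degree on $\mathcal D_{\mathbf l}$, given on $n\geq 1$ cells and zero elsewhere, and let $Y\ge1$. For each level $\mathbf j$ one can compute, in $O(nY)$ operations, a vector $\mathbf y$ with*
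$$\|\mathbf g_{\mathbf j}-\mathbf y\|_{\ell_q}\lesssim Y^{-m}[g].$$

*Proof.* Consider a cell $Q=\prod Q_\nu$ and an index $\lambda$ of level $\mathbf j$ with $|Q\cap S_\lambda|>0$. Let $E$ be the set of directions $\nu$ for which $j_\nu>l_\nu$ and $S_{\lambda_\nu}$ lies in the interior of $Q_\nu$. Put $k_E=\sum_{\nu\in E}(j_\nu-l_\nu)$.

In a direction $\nu\notin E$, either $j_\nu\le l_\nu$ or $S_{\lambda_\nu}$ contains an endpoint of $Q_\nu$. In both cases there are $O(1)$ possibilities for $\lambda_\nu$. Hence $O(2^{k_E})$ indices $\lambda$ belong to a given pair $(Q,E)$. Each integral $\int_Qg\psi^*_\lambda$ can be computed exactly in $O(1)$ operations. We obtain $\mathbf y$ by adding the integrals with $2^{k_E}\le Y$.

To estimate the other integrals, expand $g|_Q$ in products of monomials scaled to $Q$, and use (W2) in the directions of $E$. This gives
$$\Big|\int_Qg\,\theta_\lambda\Big|\lesssim2^{-mk_E}\|g\|_{L_\infty(Q)}|Q\cap S_\lambda|.$$
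Let $\bar g=\sum_Q\|g\|_{L_\infty(Q)}1_Q$. Its $L_r$ norms are equivalent to those of $g$. The error is bounded entrywise by $CY^{-m}$ times the sequence in (2.3) formed with $\bar g$. Moreover, the error vanishes unless some $E$ is nonempty, which requires $|\mathbf j|>\min_\nu l_\nu$. Applying (2.3) with the exponents $r_0$ and $q$ gives the claim. □

### 3.3. The main result

**THEOREM 3.4.** *Let $s$ satisfy (2.6). There is $\sigma>s$ such that $|\mathbf u|_s\le A$ implies*
$$\|\mathbf F(\mathbf u)\|_{\mathcal A^\sigma_q}\le C(A).$$
*In particular, $\mathbf F$ maps $\mathcal A^s_q$ into itself, and bounded sets to bounded sets.*

*Proof.* By Proposition 3.1 and (3.2), we may discard the levels $|\mathbf j|>L$. Fix one of the remaining levels and use Proposition 3.2.

By (2.3), the remainder $e$ contributes $\lessapprox N^{-\sigma_1}$ in $\ell_q$.

For $g\in\mathcal G_1$, Lemma 3.3 with $Y=N/M$ gives an approximation with $\lessapprox N$ entries and error $\lessapprox N^{-\sigma_1}$.

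For $g\in\mathcal G_2$, (2.3) and Hölder's inequality give
$$\|\mathbf g_{\mathbf j}\|_{\ell_{r_0}}\lesssim\|g\|_{L_{r_0}}\le V^{1/d}\|g\|_{L_q}.$$
Keeping the $N$ largest entries leaves an $\ell_q$ error of at most $N^{-1/d}\|\mathbf g_{\mathbf j}\|_{\ell_{r_0}}\lessapprox N^{-\sigma_1}$.

Summing over levels and over $g$, we approximate $\mathbf F(\mathbf u)$ with $\lessapprox N$ entries and error $\lessapprox N^{-\sigma_1}$. Thus every $\sigma\in(s,\sigma_1)$ has the required property. □

### 3.4. An adaptive evaluation scheme

Fix $s<\sigma<\sigma'<\sigma_1$. The scheme uses a bound $A$ for $|\mathbf v|_s$. Such a bound can be found in linear time, up to a constant factor, by repeated median selection on each level.

**ALGORITHM EV.** *The inputs are a finitely supported $\mathbf v$ and $\varepsilon\in(0,1]$.*

*Step 1.* Take $N=\lceil C\varepsilon^{-1/\sigma'}\rceil$ with a sufficiently large $C=C(A)$, and form the decomposition of $\mathcal F(v)$ in Proposition 3.2.

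*Step 2.* For each $g\in\mathcal G_1$ and each $|\mathbf j|\le L$, apply Lemma 3.3 with $Y=N/M(g)$.

*Step 3* (only for $q=2$, and only if (2.7) fails). For each $g\in\mathcal G_2$, draw independent points $x_1,\dots,x_N$ from the density $\pi=V^{-1}\sum_S1_S$, where $S$ runs through the boxes of $g$. On the levels with $|\mathbf j|\le L$ and $2^{d|\mathbf j|}V\le N$, estimate $\langle g,\psi_\lambda^*\rangle$ by
$$\frac1N\sum_{n=1}^N\frac{g(x_n)\psi^*_\lambda(x_n)}{\pi(x_n)}.$$

*Step 4.* Return the sum $\mathbf w$ of all vectors computed in Steps 2 and 3.

**THEOREM 3.5.** *Suppose that (2.7) holds, or that $q=2$ and (2.6) holds. If $|\mathbf v|_s\le A$, then Algorithm EV has the following properties.*

**P1:** *$|||\mathbf F(\mathbf v)-\mathbf w|||\le\varepsilon$. This holds deterministically under (2.7), and in expectation otherwise.*

**P2:** *$\#\operatorname{supp}\mathbf w\le C(A)\,\varepsilon^{-1/\sigma}$, where $\sigma>s$.*

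**P3:** *The number of operations is at most $C(A)(\#\operatorname{supp}\mathbf v+\varepsilon^{-1/\sigma})$.*

*Proof.* The errors due to $e$, to $\mathcal G_1$, and to the levels $|\mathbf j|>L$ were estimated in the proof of Theorem 3.4.

Let $q=2$ and $g\in\mathcal G_2$. The estimator in Step 3 is unbiased. On level $\mathbf j$ we have $\sum_\lambda|\psi^*_\lambda|^2\lesssim2^{(d-2)|\mathbf j|}$, and $\pi\ge1/V$ wherever $g\neq0$. The expected squared $\ell_2$ error on a sampled level is therefore
$$\lesssim\frac VN\,2^{(d-2)|\mathbf j|}\|g\|_{L_2}^2\le(V/N)^{2/d}\|g\|^2_{L_2}.$$
On any other level with $|\mathbf j|\le L$, (2.3) gives
$$\|\mathbf g_{\mathbf j}\|_{\ell_2}\lesssim2^{-|\mathbf j|}\|g\|_{L_2}\le(V/N)^{1/d}\|g\|_{L_2}.$$
By Proposition 3.2(iii), the total error is $\lessapprox N^{-\sigma_1}$. This proves P1.

Each sample point meets $O(1)$ supports per level. After the initial pass through $\mathbf v$, all steps therefore cost $\lessapprox N$ operations. Since $\sigma<\sigma'$, this is $O(\varepsilon^{-1/\sigma})$, which proves P2 and P3. □

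Random sampling has been used in negative norms before; see Heinrich [11]. For $d=3$ and $q=2$, our scheme is deterministic for $s<\min\{m,5/3\}$, and for all $s<m$ if $\mathcal F$ is a polynomial of degree at most four.

## 4. Verification of the structural properties

### 4.1. Proof of Proposition 3.1

By (2.5), we can choose $1/r$ slightly below $1/q+1/d$ and $1/\rho$ slightly above $(1/q-1/d)_+$ so that $p/\rho\le1/r$. Put
$$\gamma=\min\{1-d/q+d/\rho,\ 1+d/q-d/r\}\in(0,1].$$
Condition (2.4) implies $|\mathcal F'(x)|\lesssim(1+|x|)^{p-1}$. Hence
$$\|\mathcal F(u)-\mathcal F(v)\|_{L_r}\lesssim(1+\|u\|_{L_\rho}+\|v\|_{L_\rho})^{p-1}\|u-v\|_{L_\rho}.$$
All assertions now follow from (2.2) and (2.3). □

### 4.2. Grouping the coefficients

The rest of this section proves Proposition 3.2. Choose $\delta>0$ with
$$d\delta\le\gamma,\qquad s+\delta\le m, \tag{4.1}$$
and put $\sigma_1=s+\delta/2$. Further smallness conditions on $\delta$, depending only on $d,q,p,s$, are imposed in (4.6).

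Let $\mathbf v$ consist of the entries of $\mathbf u$ with
$$|\lambda|\le L\qquad\text{and}\qquad 2^{-\gamma|\lambda|}|u_\lambda|>N^{-s-\delta-1/q}.$$
A level has $O(2^{d|\mathbf j|})$ entries. By (4.1), the $n$th largest entry of $2^{-\gamma|\mathbf j|}\mathbf u_{\mathbf j}$ is therefore $\lesssim n^{-s-\delta-1/q}$. It follows that $O(N)$ entries survive on each level, and that
$$2^{-\gamma|\mathbf j|}\|\mathbf u_{\mathbf j}-\mathbf v_{\mathbf j}\|_{\ell_q}\lesssim N^{-s-\delta}\qquad(|\mathbf j|\le L).$$
By (3.1) and (3.2), the difference $\mathcal F(u)-\mathcal F(v)$ can be put into $e$. This thresholding is the only step that reads all of $\mathbf u$.

The surviving entries have moduli between $N^{-m-1}$ and $A$. We divide them into $\lessapprox1$ *groups*, each consisting of entries of one level whose moduli agree within a factor $2$. A group $c$ has a level $\mathbf j_c$ and a cardinality $n_c$, and it defines a function $v_c$. We write
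$$J_c=|\mathbf j_c|,\qquad W_c=n_ch_{\mathbf j_c}.$$
The boxes $S_\lambda$ of the group have total volume $O(W_c)$, and its entries are $\lesssim n_c^{-s-1/q}$. Consequently,
$$\|v_c\|_{L_\infty}\lesssim2^{-J_c}W_c^{-1/q}n_c^{-s},\qquad\|\nabla v_c\|_{L_\infty}\lesssim W_c^{-1/q}, \tag{4.2}$$
$$\|v_c\|_{L_q}\lesssim2^{-J_c}n_c^{-s},\qquad\|v_c\|_{L_\rho}\lesssim2^{-\gamma J_c}n_c^{-s}. \tag{4.3}$$
In particular, $\|v\|_{L_\infty}\le2^{dL}$ for large $N$. The value of $v_c$ at a point costs $O(1)$ operations.

We shall use the following observation. Cells of grids $\mathcal D_{\mathbf l_0},\dots,\mathcal D_{\mathbf l_k}$ either have an intersection of measure zero or intersect in a *single* cell of $\mathcal D_{\mathbf l}$, where $\mathbf l$ is the componentwise maximum of the levels. Hence a product of piecewise polynomials that are supported on $n_0,\dots,n_k$ cells of these grids is supported on
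$$O\big(\min\{n_0\cdots n_k,\ 2^{d|\mathbf l|}\}\big) \tag{4.4}$$
cells of $\mathcal D_{\mathbf l}$. Up to a logarithmic factor, these cells can be listed at the same cost, by running either through all tuples of cells or through the whole grid.

### 4.3. Polynomial nonlinearities

Let $\mathcal F$ be a polynomial. By (2.4) its degree is at most $p$. Then $\mathcal F(v)$ is a sum of $\lessapprox1$ multiples of products $g=v_{c_1}\cdots v_{c_k}$ with $0\le k\le p$. Put
$$P=\prod_{a=1}^kn_{c_a},\qquad J=\max_aJ_{c_a},\qquad M=\min\{P,2^{dJ}\},$$
with $J=0$ if $k=0$. By Hölder's inequality, (4.3), and (4.1),
$$\|g\|_{L_{r_0}}\lesssim\|g\|_{L_r}\lesssim2^{-\gamma J}P^{-s}\le M^{-s-\delta}.$$
If $M>N$, we put $g$ into $e$. If $M\le N$, we put it into $\mathcal G_1$. Properties (ii) and (iv) follow from (4.4) and $s+\delta\le m$. This proves Proposition 3.2 for polynomials.

### 4.4. Splitting according to amplitude

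For general $\mathcal F$ we first reduce to bounded nonlinearities.

**LEMMA 4.1.** *Under (2.4) we have*
$$\mathcal F(x)=\sum_{\Lambda=1,2,4,\dots}\Lambda^pG_\Lambda(x/\Lambda), \tag{4.5}$$
*where $\sup_\Lambda\|G_\Lambda^{(n)}\|_{L_\infty}<\infty$ for every $n\ge0$, and $G_\Lambda=0$ on $[-1,1]$ for $\Lambda\ge2$. A value of $G_\Lambda^{(n)}$ costs $O(1)$ operations for fixed $n$.*

*Proof.* Let $\Pi_y$ be the Taylor polynomial of $\mathcal F$ of degree $\bar p$ at $y$. Fix an explicit $\beta\in C_c^\infty(-1,1)$ whose integer translates sum to one, and set
$$\mathcal F^\Lambda(x)=\sum_{|k|\ge2}\beta(x/\Lambda-k)\,\Pi_{k\Lambda}(x).$$
This function vanishes on $[-\Lambda,\Lambda]$, and its weights sum to one for $|x|\ge2\Lambda$.

By (2.4), for every $n\geq 0$ we have $|\Pi_y^{(n)}(x)|\lesssim\Lambda^{p-n}$ if $|x|,|y|\lesssim\Lambda$. We also have $|(\Pi_y-\Pi_{y'})^{(n)}(x)|\lesssim\Lambda^{p-n}$ if $y$ and $y'$ are within $O(\Lambda)$ of $x$. Using the first bound for $|x|\le4\Lambda$ and the second for $|x|>4\Lambda$ gives
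$$|(\mathcal F^\Lambda-\mathcal F^{2\Lambda})^{(n)}|\lesssim\Lambda^{p-n}.$$
Similarly, $\mathcal F-\mathcal F^\Lambda$ and all its derivatives are bounded for $\Lambda=2$. We take this difference as $G_1$, and put $G_\Lambda(x)=\Lambda^{-p}(\mathcal F^\Lambda-\mathcal F^{2\Lambda})(\Lambda x)$ for $\Lambda\ge2$. □

Only the $\lessapprox1$ values $\Lambda\le2^{dL}$ contribute to $\mathcal F(v)$.

We now fix the remaining parameters. Let $t=s+1/d$ if (2.7) holds, and $t=s$ otherwise. If $q<d$, let $\kappa=d-q$. If $q\ge d$, let $\kappa>0$ be small. In either case we have
$$\kappa\ge d-q,\qquad\kappa t<2,\qquad p<1+2q/\kappa.$$
We may therefore assume that $\delta$ also satisfies
$$\kappa t\le2-d\delta,\qquad p\le p_1:=1+q(2-d\delta)/\kappa. \tag{4.6}$$
Put $T=N^{\delta/(2p_1)}$. Finally, choose an integer $K$, independent of $N$, so large that
$$2^{pdL}T^{-K}\lesssim N^{-m}. \tag{4.7}$$

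### 4.5. Thin and thick groups

Fix $\Lambda$, and write $G=G_\Lambda$ and $\alpha=T/\Lambda$. A group is called *thin* if
$$W_c^{1/q}\le\alpha2^{-J_c},$$
and *thick* otherwise. Write $v/\Lambda=b+z$, where $b$ collects the thin groups and $z$ is the sum of $z_c:=v_c/\Lambda$ over the thick groups. For a thick group, (4.2) and (4.3) give
$$\|z_c\|_{L_\infty}\lesssim T^{-1}n_c^{-s},\qquad\|z_c\|_{L_q}\lesssim\alpha2^{-J_c}n_c^{-s}. \tag{4.8}$$
Thus $\|z\|_{L_\infty}\lessapprox1/T$. With $H_k=G^{(k)}/k!$, Taylor's formula gives
$$\Big\|G(b+z)-\sum_{k<K}H_k(b)z^k\Big\|_{L_\infty}\lessapprox T^{-K}. \tag{4.9}$$

Next we resolve $H=H_k$ composed with $b$ by isotropic cubes. A *cube of level $i$* is a cell of $\mathcal D_{(i,\dots,i)}$. Let $b_i$ be the part of $b$ that comes from groups with $J_c\le i$. Let $B_i$ be the union of the boxes $S_\lambda$ of all groups with
$$J_c\le i\qquad\text{and}\qquad W_c^{1/q}\le\alpha2^{-i}. \tag{4.10}$$
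Such groups are thin, and $B_i$ is a union of cubes of level $i$. We make one exception: for $\Lambda=1$, we let $B_0$ be the single box $\bar\Omega$.

Put $M_i=\alpha^q2^{\kappa i}$. The total volume $V_i$ of the boxes forming $B_i$ satisfies
$$V_i\lessapprox\alpha^q2^{-qi}\le2^{-di}M_i. \tag{4.11}$$
Hence $B_i$ consists of $\lessapprox M_i$ cubes, which can be listed with $\lessapprox M_i$ operations. Moreover,
$$M_i\ge1\quad\text{if }B_i\ne\emptyset, \tag{4.12}$$
because a group in (4.10) has $2^{-di}\le W_c\le\alpha^q2^{-qi}$. In the exceptional case, (4.11) and (4.12) hold because $\alpha=T\ge1$. For $L'=(d+1)L$ we have $b_{L'}=b$ and $B_{L'}=\emptyset$, since $W_c\ge2^{-dL}$ and $\alpha\le2^L$.

Let $I_i$ denote cubewise tensor product Lagrange interpolation of coordinate degree $KD$ on level $i$. Define
$$e_0=I_0H(b_0),\qquad e_i=I_iH(b_i)-I_{i-1}H(b_{i-1})\quad(i\ge1).$$
These functions are uniformly bounded, and $e_i$ is a piecewise polynomial on the cubes of level $i$. We claim that
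$$\Big\|H(b)-\sum_{i=0}^{L'}e_i1_{B_i}\Big\|_{L_\infty}\lessapprox T^{-K}. \tag{4.13}$$

To prove this, let $x\notin B_i$ be a point that lies on no cube boundary. Every thin group with $J_c\le i$ that has a box containing $x$ satisfies $W_c^{1/q}>\alpha2^{-i}$. By (4.2), such a group has
$$\Lambda^{-1}2^{-i}\|\nabla v_c\|_{L_\infty}\lesssim1/T.$$
Therefore $b_i$ has oscillation $\lessapprox1/T$ on the cube of level $i$ containing $x$. On this cube $b_i$ is a polynomial of coordinate degree at most $D$. If $\Pi$ is the Taylor polynomial of $H$ of degree $K-1$ at $b_i(x)$, then $I_i$ reproduces $\Pi(b_i)$ on the cube. It follows that
$$|I_iH(b_i)(x)-H(b_i(x))|\lessapprox T^{-K}.$$

For $i\ge1$, the same argument applies to $b_{i-1}$ on the cube of level $i-1$ containing $x$, because the boxes involved are unions of such cubes. Also $b_i(x)=b_{i-1}(x)$, since all thin groups with $J_c=i$ satisfy (4.10). Thus $|e_i(x)|\lessapprox T^{-K}$. For $i=0$, the assumption $x\notin B_0$ forces $\Lambda\ge2$. Then $b_0=0$ on the cube and $H(0)=0$, so $e_0(x)=0$.

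Finally, $\sum_{i\le L'}e_i=I_{L'}H(b)$, and this differs from $H(b)$ by $\lessapprox T^{-K}$ because $B_{L'}=\emptyset$. This proves (4.13).

We now combine (4.5), (4.7), (4.9), and (4.13), and expand $z^k$. Up to a uniform error $\lessapprox N^{-m}$, which we put into $e$, the function $\mathcal F(v)$ is a sum of $\lessapprox1$ terms
$$g=\Lambda^p\,e_i1_{B_i}\,z_{c_1}\cdots z_{c_k},\qquad0\le k<K,\quad B_i\neq\emptyset, \tag{4.14}$$
in which $c_1,\dots,c_k$ are thick groups.

### 4.6. Estimation of the terms

For a term (4.14), put
$$P=\prod_{a=1}^kn_{c_a},\qquad J=\max\{i,J_{c_1},\dots,J_{c_k}\},\qquad M=\min\{M_iP,2^{dJ}\}.$$
By (4.4), $g$ is a piecewise polynomial on $\lessapprox M$ cells of a grid $\mathcal D_{\mathbf l}$ with $\min_\nu l_\nu\ge i$. It can be assembled with $\lessapprox M$ operations and evaluated at a point with $\lessapprox1$ operations.

If $J=i$, we estimate $1_{B_i}$ in $L_q$ by (4.11). If $J>i$, we estimate in $L_q$ a factor $z_c$ with $J_c=J$. All other factors are estimated in $L_\infty$. By (4.8), both cases give
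$$\|g\|_{L_q}\lessapprox\Lambda^p\alpha\,2^{-J}P^{-s}.$$
Since $J\ge i$ and $d\delta\le1$, we have $2^{-i-J}\le2^{-(2-d\delta)i}2^{-d\delta J}$. Furthermore, the identity $2^{-i}=(\alpha^q/M_i)^{1/\kappa}$, together with (4.6) and (4.12), gives
$$\Lambda^p\alpha\,2^{-(2-d\delta)i}=\Lambda^p\alpha^{p_1}M_i^{-(2-d\delta)/\kappa}\le T^{p_1}M_i^{-t}=N^{\delta/2}M_i^{-t}.$$
We arrive at the key estimate
$$2^{-i}\|g\|_{L_q}\lessapprox N^{\delta/2}M_i^{-t}P^{-s}2^{-d\delta J}\le N^{\delta/2}M_i^{s-t}M^{-s-\delta}. \tag{4.15}$$

*Case $M\le N$.* We put $g$ into $\mathcal G_1$. By (4.15) and $t\ge s$,
$$[g]\lessapprox N^{-\sigma_1}(N/M)^{s+\delta}\le N^{-\sigma_1}(N/M)^m.$$

*Case $M>N$, and (2.7) holds.* Here $t=s+1/d$. By (4.11) and (4.15),
$$\|g\|_{L_{r_0}}\le V_i^{1/d}\|g\|_{L_q}\lessapprox M_i^{1/d}2^{-i}\|g\|_{L_q}\lessapprox N^{\delta/2}M^{-s-\delta}\le N^{-\sigma_1}.$$
We put $g$ into $e$, without computing it.

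*Case $M>N$, and (2.7) fails.* Here $t=s\ge2/(d-q)-1/d>1/d$. We put $g$ into $\mathcal G_2$, with the boxes forming $B_i$. Both $M_iP$ and $2^{dJ}$ exceed $N$. Hence (4.11) and the first bound in (4.15) yield
$$(V_i/N)^{1/d}\|g\|_{L_q}\lessapprox N^{\delta/2}\Big(\frac{M_iP}N\Big)^{1/d}(M_iP)^{-s}N^{-\delta}\le N^{-\sigma_1}.$$

In all cases, $M$ is determined by the parameters of the groups. Only terms with $M\le N$ are assembled, and $\mathbf v$ has $\lessapprox N$ entries. This gives (iv) and completes the proof of Proposition 3.2. □

## 5. Sharpness of the threshold

We now add the usual translation and dilation structure in the interior.

**(W3)** There are integers $R,k_0\ge1$ and a function $\theta\ne0$ supported in $[0,R]$ such that $\theta(2^j\cdot-k)$ is one of the $\theta_\mu$ of level $j$ whenever $k_0\le k\le2^j-k_0-R$.

The first example below adapts the concentrating bumps of Dahlberg [6] and Bourdaud [1]. The second exploits the tensor product structure, as does the failure of Moser inequalities in [12].

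**THEOREM 5.1.** *Assume (W1)–(W3) and $2\le q<d$.*

(i) *For $\mathcal F=\sin$ there is a sequence $\mathbf u$, belonging to $\mathcal A^s_q$ for every $s>0$, such that $\mathbf F(\mathbf u)\notin\mathcal A^\sigma_q$ for every $\sigma>2/(d-q)$.*

(ii) *Let $\mathcal F\in C_c^\infty(\mathbb R)$ be equal to $e^x$ on $[-1,1]$. For each $s>0$ there is $\mathbf u\in\mathcal A^s_q$ with $\|u\|_{L_\infty}\le1$ such that $\mathbf F(\mathbf u)\notin\mathcal A^\sigma_q$ for every $\sigma>(1+(1+s)p^*)/d$.*

For $q=2$ and $d\ge4$, the bound in (ii) is smaller than $s$ when $s$ is large. So boundedness of $u$ does not restore the preservation of all rates.

*Proof.* Let $\Theta=\theta\otimes\dots\otimes\theta$. Let $j$ run through the large multiples of a large integer, so that the cubes $2^{-j}[k_0,k_0+R]^d$ are disjoint. We define $u$ on each cube in the variable $y=2^jx-(k_0,\dots,k_0)$, and put $u=0$ elsewhere.

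Choose $y_0$ such that $\theta$ is a polynomial near $y_0$ and $\theta(y_0)\theta'(y_0)\ne0$. Let $U$ be a small fixed interval around $y_0$. Below, $o(1)$ denotes a quantity that is as small as we wish when $U$ is small and $j$ is large.

In both cases we choose $n=n(j)$ and find $\gtrsim2^{nd}$ wavelets $\Theta(z)$, where $z=2^ny-\mathbf k$, that are supported in $\{y\in U^d\}$ and satisfy
$$\Big|\int\mathcal F(u)\,\Theta(z)\,dz\Big|\gtrsim1. \tag{5.1}$$
The corresponding entries of $\mathbf F(\mathbf u)$ have modulus $\gtrsim2^{-(j+n)(1+d/q)}$. Thus $\mathbf F(\mathbf u)\in\mathcal A^\sigma_q$ implies $nd(\sigma+1/q)\le(j+n)(1+d/q)+O(1)$, and hence
$$d\sigma\le1+(1+d/q)\lim_{j\to\infty}j/n. \tag{5.2}$$

(i) Take $n=\lfloor j(d/q-1)-\sqrt j\rfloor$ and $u=a2^n\Theta(y)$. This is a single wavelet with coefficient $O(2^{-\sqrt j})$, so $\mathbf u$ lies in every $\mathcal A^s_q$. The function $\hat\theta(\xi)=\int\theta(z)e^{\mathrm i\xi z}dz$ is entire and not identically zero. We can therefore choose $a$ so that $\xi=a\theta'(y_0)\theta(y_0)^{d-1}$ satisfies $\hat\theta(\xi)\ne0$ and $\xi\notin\pi\mathbb Z$.

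With $\phi_{\mathbf k}=a2^n\Theta(2^{-n}\mathbf k)$, we have on the support of $\Theta(z)$
$$u=\phi_{\mathbf k}+\xi(z_1+\dots+z_d)+o(1).$$
The integral in (5.1) thus equals $\operatorname{Im}(e^{\mathrm i\phi_{\mathbf k}}\hat\theta(\xi)^d)+o(1)$. The phases of two neighboring indices $\mathbf k$ differ by $\xi+o(1)$, so (5.1) holds for at least one of the two. Now (5.2) gives $d\sigma\le1+p^*=2d/(d-q)$.

(ii) Take $n=\lfloor(j(d/q-1)-\sqrt j)/(1+s)\rfloor$. Let $\vartheta(y)=\sum_k\theta(2^ny-Rk)$, summed over those $k$ for which $2^{-n}[Rk,Rk+R]\subset U$. Set
$$u=\frac1d\sum_{\nu=1}^d\vartheta(y_\nu)\prod_{\nu'\ne\nu}\theta(y_{\nu'}).$$
Then $|u|\le1$. On the $j$th cube, $u$ has $O(2^n)$ coefficients of size $O(2^{j+n-(dj+n)/q})$. For $1/\tau=s+1/q$, their $\ell_\tau$ quasi norm is
$$\lesssim2^{n(1+s)-j(d/q-1)}\le2^{-\sqrt j}.$$
Hence $\mathbf u\in\ell_\tau\subset\mathcal A^s_q$.

Let $\eta=\theta(y_0)^{d-1}/d$. If all components of $\mathbf k$ are among the shifts $Rk$ above, then $u=\eta\sum_\nu\theta(z_\nu)+o(1)$ on the support of $\Theta(z)$. The integral in (5.1) is then $(\int e^{\eta\theta}\theta)^d+o(1)$. Since $\theta$ has mean zero,
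$$\int e^{\eta\theta}\theta=\int(e^{\eta\theta}-1)\theta,$$
and the last integrand has a fixed sign and does not vanish identically. This proves (5.1), and (5.2) gives $d\sigma\le1+(1+s)p^*$. □

*Remark* 5.2. We leave open the endpoint $s=2/(d-q)$, as well as deterministic evaluation at optimal cost for $s^*-1/d\le s<s^*$.

## 6. Semilinear boundary value problems

### 6.1. An optimal solver

Consider
$$-\Delta u+\mathcal F(u)=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega, \tag{6.1}$$
where $f\in H^{-1}(\Omega)$ and $\mathcal F$ is nondecreasing.

In this section all sequences refer to the normalization (2.1) with $q=2$, and $\|\cdot\|$ is the $\ell_2$ norm. The same function in the normalization $q$ has the coefficients
$$\mathbf v^{[q]}_{\mathbf j}=h_{\mathbf j}^{1/q-1/2}\mathbf v_{\mathbf j}.$$
We assume (W1) and (W2), and that the $\psi_\lambda$ form a Riesz basis of $H^1_0(\Omega)$. Then (6.1) takes the form $\mathbf{Au}+\mathbf F(\mathbf u)=\mathbf f$, with $\mathbf A$ bounded and positive definite.

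For the linear part we make the standard assumption of adaptive wavelet methods.

**(L)** For finitely supported $\mathbf v$ and $\varepsilon\leq 1$, the vector $\mathbf{Av}-\mathbf f$ can be computed to accuracy $\varepsilon$ with $O\big(\#\operatorname{supp}\mathbf v+(1+\|\mathbf v\|_{\mathcal A^s_2})^{1/s}\varepsilon^{-1/s}\big)$ operations.

This is a condition on the accessibility of $f$ and on the stiffness matrix. The latter is verified for suitable piecewise polynomial tensor product bases in [16], [9].

We also use the coarsening lemma of [3], in the following form. Let $\mathrm{COARSE}(\mathbf v,\varepsilon)$ be a restriction $\tilde{\mathbf v}$ of $\mathbf v$ of smallest support with $\|\mathbf v-\tilde{\mathbf v}\|\le2\varepsilon$. It can be found in linear time [14]. If $t>0$ and $\|\mathbf v-\mathbf w\|\le\varepsilon$, then
$$\#\operatorname{supp}\tilde{\mathbf v}\lesssim(\|\mathbf w\|_{\mathcal A^t_2}/\varepsilon)^{1/t},\qquad\|\tilde{\mathbf v}\|_{\mathcal A^t_2}\lesssim\|\mathbf w\|_{\mathcal A^t_2}. \tag{6.2}$$

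**THEOREM 6.1.** *Let $\mathcal F$ be nondecreasing and satisfy (2.4), with $p<(d+2)/(d-2)$ if $d\ge3$. Let $2\le q<\infty$, let $s>1/2-1/q$ satisfy (2.7) for this $q$, and assume (L). Suppose that the solution of (6.1) satisfies*
$$\mathbf u\in\mathcal A^s_2\qquad\text{and}\qquad|\mathbf u^{[q]}|_s<\infty.$$
*Then a deterministic algorithm computes, for each $\varepsilon\le1$, an approximation with $H^1$ error at most $\varepsilon$ in $O(\varepsilon^{-1/s})$ operations. The algorithm uses $s$, $q$, and bounds for $\|\mathbf u\|$ and for the structural constants.*

For $q=2$, the second condition on $\mathbf u$ follows from the first.

*Proof.* The outer iteration is that of [4]. The new point is to control the sparsity of the iterates in the normalization $q$, although their accuracy is known only in the energy norm.

Let $\varepsilon_0\ge\|\mathbf u\|$. The operator $\mathbf A+\mathbf F$ is strongly monotone, and by (3.1) it is Lipschitz on bounded sets. For a small $\omega>0$ there is therefore $\varrho<1$ such that
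$$\Phi(\mathbf v)=\mathbf v-\omega(\mathbf{Av}+\mathbf F(\mathbf v)-\mathbf f)$$
satisfies $\|\Phi(\mathbf v)-\mathbf u\|\le\varrho\|\mathbf v-\mathbf u\|$ whenever $\|\mathbf v-\mathbf u\|\le\varepsilon_0$.

Put $\varepsilon_n=2^{-n}\varepsilon_0$, and suppose that
$$\|\mathbf v-\mathbf u\|\le\varepsilon_n,\qquad\#\operatorname{supp}\mathbf v\lesssim\varepsilon_n^{-1/s}. \tag{6.3}$$
We claim that $\Phi(\mathbf v)$ can be computed to accuracy $\eta\varepsilon_n$, for any fixed $\eta>0$, with $O(\varepsilon_n^{-1/s})$ operations. Condition (6.3) implies
$$\|\mathbf v\|_{\mathcal A^s_2}\lesssim\|\mathbf u\|_{\mathcal A^s_2}+(\#\operatorname{supp}\mathbf v)^s\varepsilon_n\lesssim1,$$
so (L) takes care of the linear part.

For the nonlinear part, define $\tilde{\mathbf v}$ *level by level*:
$$\tilde{\mathbf v}_{\mathbf j}=\mathbf v_{\mathbf j}\quad(|\mathbf j|\le L_0),\qquad\tilde{\mathbf v}_{\mathbf j}=\mathrm{COARSE}(\mathbf v_{\mathbf j},\varepsilon_n)\quad(|\mathbf j|>L_0).$$
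By (3.1) with $q=2$,
$$\|\mathbf F(\mathbf v)-\mathbf F(\tilde{\mathbf v})\|\lesssim\varepsilon_n\sum_{|\mathbf j|>L_0}2^{-\gamma|\mathbf j|}.$$
This is an arbitrarily small multiple of $\varepsilon_n$ for a suitable $L_0$ that does not depend on $n$.

For $t=s+1/q-1/2>0$, the quasi norms of $\mathcal A^t_2$ and $\mathcal A^s_q$ coincide. Apply (6.2) on a level $|\mathbf j|>L_0$ with $\mathbf w=\mathbf u_{\mathbf j}$, and multiply by $h_{\mathbf j}^{1/q-1/2}$. This gives
$$\|\tilde{\mathbf v}^{[q]}_{\mathbf j}\|_{\mathcal A^s_q}\lesssim|\mathbf u^{[q]}|_s.$$
The levels $|\mathbf j|\le L_0$ contain boundedly many bounded entries. Hence $|\tilde{\mathbf v}^{[q]}|_s$ is bounded independently of $n$.

We now apply Algorithm EV to $\tilde{\mathbf v}^{[q]}$, with a small multiple of $\varepsilon_n$ as tolerance, and rescale the output. The test functions in (2.1) rescale by the same factors $h_{\mathbf j}^{1/q-1/2}$. Hölder's inequality on each level gives
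$$\|\mathbf w\|\lesssim\sum_{\mathbf j}\|\mathbf w_{\mathbf j}^{[q]}\|_{\ell_q}$$
for every $\mathbf w$. The claim follows from Theorem 3.5.

Take $\eta=(1-\varrho)/12$, and perform a fixed number $k$ of such steps, where $\varrho^k\le1/12$. All iterates satisfy (6.3), with a constant depending on $k$, and the last one has error at most $\varepsilon_n/6$. Applying $\mathrm{COARSE}(\cdot,\varepsilon_n/6)$ gives (6.3) for $n+1$. By (6.2), the constant in (6.3) is then again independent of $n$. We start from $\mathbf v=0$ and sum the geometrically increasing costs. □

### 6.2. A rate independent of the dimension

It remains to see that the hypothesis with $q=d$ is met by actual solutions. We assume that the basis has order $m\ge2$, in the following sense.

**(W4)** There are functions $\tilde\theta_\mu$, biorthogonal to the $\theta_\mu$, with $|\tilde\theta_\mu|\lesssim2^j1_{S_\mu}$ on level $j$. If $S_\mu\subset(0,1)$, then $\tilde\theta_\mu$ annihilates the polynomials of degree less than $m$. If $S_\mu$ contains exactly one endpoint of $[0,1]$, then $\tilde\theta_\mu$ annihilates the linear functions vanishing at that endpoint.

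For linear problems, regularity results of the kind needed here are due to Dauge and Stevenson [8]. We use the standard technique of commuting with tangential vector fields.

**COROLLARY 6.2.** *Let $d\ge2$ be arbitrary, let $\mathcal F\in C^\infty(\mathbb R)$ be nondecreasing, and let $f\in C^\infty(\bar\Omega)$. Let the wavelets form a Riesz basis of $H^1_0(\Omega)$ and satisfy (W1), (W2), and (W4). If $1/2\le s<m-1$ and (L) holds, then the bounded solution of (6.1) can be computed with $H^1$ error $\varepsilon$ in $O(\varepsilon^{-1/s})$ operations. No growth condition on $\mathcal F$ is needed.*

*Proof.* The maximum principle gives the a priori bound $\|u\|_{L_\infty}\le\|f-\mathcal F(0)\|_{L_\infty}/8$. We may thus modify $\mathcal F$ outside a bounded interval so that it remains nondecreasing and satisfies (2.4) with $p=1$. By Theorem 6.1 with $q=d$, it suffices to show that $\mathbf u^{[q]}\in\mathcal A^s_q$ for every $2\le q<\infty$.

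Let $Z_\nu=x_\nu(1-x_\nu)\partial_\nu$ and $d<\rho<\infty$. Let $X$ be the space of functions in $W^2_\rho(\Omega)$ with zero trace. We claim that $Z^\beta u\in X$ for all multi-indices $\beta$.

By odd reflection and interior regularity, $w\in H^1_0$ and $\Delta w\in L_\rho$ imply $w\in X$. This settles the case $\beta=0$. Suppose that the claim holds for all orders below $|\beta|$. The fields $Z_\nu$ are tangential to $\partial\Omega$. Hence, for $|\beta'|\le|\beta|$, the function $Z^{\beta'}u$ lies in $W^1_\rho\subset L_\infty$ and has zero trace. By the chain rule, $Z^\beta(\mathcal F(u)-f)$ is bounded. The commutator $[\Delta,Z^\beta]$ is a sum of second order operators with polynomial coefficients, composed with $Z^{\beta'}$, $|\beta'|<|\beta|$. Therefore $\Delta Z^\beta u\in L_\rho$, and the claim follows.

For a univariate index $\mu$ of level $j$, let $k_\mu=1+2^j\operatorname{dist}(S_\mu,\{0,1\})$. If $S_\mu\subset(0,1)$, then $x(1-x)\gtrsim k_\mu2^{-j}$ on $S_\mu$. Taylor's formula and (W4) therefore give representations
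$$\langle w,\tilde\theta_\mu\rangle=k_\mu^{-m}2^j\sum_{n\le m}\int_{S_\mu}K_n\,Z^nw,\qquad\langle w,\tilde\theta_\mu\rangle=k_\mu^{2-m}2^{-j}\sum_{n\le m-2}\int_{S_\mu}K_n'\,Z^n(w''),$$
with uniformly bounded kernels $K_n$ and $K_n'$. If $S_\mu$ touches the boundary, then $k_\mu=1$. In that case the first formula is trivial, and the second follows from (W4) for functions with $w(0)=w(1)=0$.

We apply the second formula in a direction $\nu$ with $j_\nu=|\mathbf j|$, and the first in all other directions. This yields
$$|u^{[q]}_\lambda|=2^{|\mathbf j|}h_{\mathbf j}^{1/q}|\langle u,\tilde\theta_\lambda\rangle|\lesssim2^{-|\mathbf j|}k_{\lambda_\nu}^2\prod_{\nu'=1}^dk_{\lambda_{\nu'}}^{-m}\;\|U\|_{L_q(S_\lambda)}.$$
Here $U$ is a finite sum of terms $|Z^\beta\partial_\nu^2u|$, and $U\in L_q$ by the claim. For $1/\tau=s+1/q$, Hölder's inequality gives
$$\|\mathbf u^{[q]}_{\mathbf j}\|_{\ell_\tau}\lesssim2^{-|\mathbf j|}\Big(\sum_{k\le2^{|\mathbf j|}}k^{(2-m)/s}\Big)^s\lesssim(1+|\mathbf j|)^s\,2^{-|\mathbf j|(1-(s+2-m)_+)}.$$
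Since $s<m-1$, this decays geometrically in $|\mathbf j|$. Hence $\mathbf u^{[q]}\in\ell_\tau\subset\mathcal A^s_q$. □

## REFERENCES

[1] G. Bourdaud, *Le calcul fonctionnel dans les espaces de Sobolev*, Invent. Math., 104 (1991), pp. 435–446.

[2] G. Byrenheid, J. Hübner, and M. Weimar, *Rate-optimal sparse approximation of compact break-of-scale embeddings*, arXiv:2203.10011.

[3] A. Cohen, W. Dahmen, and R. DeVore, *Adaptive wavelet methods for elliptic operator equations: Convergence rates*, Math. Comp., 70 (2001), pp. 27–75.

[4] A. Cohen, W. Dahmen, and R. DeVore, *Adaptive wavelet schemes for nonlinear variational problems*, SIAM J. Numer. Anal., 41 (2003), pp. 1785–1823.

[5] A. Cohen, W. Dahmen, and R. DeVore, *Sparse evaluation of compositions of functions using multiscale expansions*, SIAM J. Math. Anal., 35 (2003), pp. 279–303.

[6] B. E. J. Dahlberg, *A note on Sobolev spaces*, in Proc. Sympos. Pure Math. 35, Part 1, AMS, Providence, RI, 1979, pp. 183–185.

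[7] W. Dahmen, R. Schneider, and Y. Xu, *Nonlinear functionals of wavelet expansions: Adaptive reconstruction and fast evaluation*, Numer. Math., 86 (2000), pp. 49–101.

[8] M. Dauge and R. Stevenson, *Sparse tensor product wavelet approximation of singular functions*, SIAM J. Math. Anal., 42 (2010), pp. 2203–2228.

[9] T. J. Dijkema, C. Schwab, and R. Stevenson, *An adaptive wavelet method for solving high-dimensional elliptic PDEs*, Constr. Approx., 30 (2009), pp. 423–455.

[10] H. Harbrecht and R. von Rickenbach, *On Sobolev and Besov spaces of hybrid regularity*, arXiv:2411.04837.

[11] S. Heinrich, *Randomized approximation of Sobolev embeddings, III*, J. Complexity, 25 (2009), pp. 473–507.

[12] V. K. Nguyen and W. Sickel, *Pointwise multipliers for Sobolev and Besov spaces of dominating mixed smoothness*, arXiv:1608.03414.

[13] P.-A. Nitsche, *Best N term approximation spaces for tensor product wavelet bases*, Constr. Approx., 24 (2006), pp. 49–70.

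[14] C.-M. Pfeiler and D. Praetorius, *Dörfler marking with minimal cardinality is a linear complexity problem*, Math. Comp., 89 (2020), pp. 2735–2752.

[15] N. Rekatsinas and R. Stevenson, *An optimal adaptive wavelet method for first order system least squares*, arXiv:1711.06099.

[16] C. Schwab and R. Stevenson, *Adaptive wavelet algorithms for elliptic PDE's on product domains*, Math. Comp., 77 (2008), pp. 71–92.

[17] C. Schwab and R. Stevenson, *Fast evaluation of nonlinear functionals of tensor product wavelet expansions*, Numer. Math., 119 (2011), pp. 765–786.
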